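# A Short Proof of the Sublogarithmic Bound for Adaptive Collaboration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit a search problem of Awerbuch, Patt-Shamir, Peleg and Tuttle. There are $n$ players, who probe $m$ objects in synchronous rounds, recognize a good object when they probe it, and share their findings on a billboard. A known fraction $\beta>0$ of the objects are good, a known fraction $0<\alpha<1$ of the players are honest, and an adaptive Byzantine adversary controls the other players. Awerbuch et al. showed that under their algorithm DISTILL, each honest player finds a good object in $O\left(\frac{1}{\alpha\beta n}+\frac1\alpha\cdot\frac{\log n}{\Delta}\right)$ expected rounds, where $\Delta=\log\left(\frac1{1-\alpha}+\log n\right)$.

We give a short, self-contained proof of this bound for the same algorithm. The key observation is that the sizes of all the candidate sets in one attempt add up to a small fraction of $n$, whatever the adversary does. This replaces the extremal problem on integer sequences that is the most technical part of the original analysis. The new proof rests on two counts of votes and one application of Chebyshev's inequality.

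## 1 Introduction

A buyer in an online market can save much trial and error by reading what other buyers report. Some of those reports, however, may come from a coalition whose purpose is to mislead. Awerbuch, Patt-Shamir, Peleg and Tuttle [3] showed that a shared record remains useful even then: when a constant fraction of the users are honest, and there are as many products as users, each honest user can find a good product in a sublogarithmic expected number of trials. Their algorithm is simple. This paper gives it an equally simple analysis.

### 1.1 The problem

Each of $n$ players wants to find a good object among $m$, of which $\beta m$ are good. In a round, a player may probe one object, which reveals whether it is good, and may post a report on a public billboard. The $\alpha n$ honest players follow the protocol, and the others behave arbitrarily. The measure of interest is the expected number of rounds until a given honest player probes a good object.

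Algorithm DISTILL [3], which is given $\alpha$ and $\beta$, allows each player one *vote* and proceeds in *attempts*. An attempt builds shrinking candidate sets $C_0\supseteq C_1\supseteq\cdots$ of sizes $c_0,c_1,\ldots$. In iteration $t$ the players probe random members of $C_t$, and a candidate survives if it collects more than $n/(4c_t)$ new votes.

### 1.2 Our results

We give a new proof of the main theorem of [3] (Theorem 4 there, Theorem 2 here), with the same algorithm, adversary and asymptotic bound.

The main difficulty is to show that an attempt is unlikely to lose all its good candidates too early. One iteration may lose them with small constant probability, and the number of iterations grows with $n$, so a plain union bound is not enough. In [3], the risk in iteration $t$ is bounded by $e^{-n/(16c_t)}$ using the Chernoff bound. The sum of these exponentials is then maximized, by exchange arguments, over the integer sequences that the adversary can afford.

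Informally, our idea is that a weaker estimate is easier to sum. Chebyshev's inequality bounds the risk by $8c_t/n$, which is *linear* in $c_t$. So we only need to count the pairs $(t,i)$ with $i\in C_t$. Suppose, for example, that it takes 100 votes to enter $C_0$. Then $c_0\le n/100$, so every later threshold is at least 25. Each pair thus uses up at least 25 of the $n$ votes, and $\sum_t c_t\le n/25$. The total risk is at most $8/25$, regardless of the number of iterations.

The rest of the analysis also becomes shorter. One sampling estimate handles the two preparatory steps and all the iterations. The iterations are counted by comparing each ratio $c_{t-1}/c_t$ with a single threshold, which avoids both the inequality of means and the case distinction on $\alpha$ used in [3]. Finally, one geometric waiting time covers both situations in which a player is likely to halt.

### 1.3 Related work

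The model, and the technique of mixing random probes with the advice of a random player, come from [1]; see [2] for an application to recommendation systems. As noted in [3], the algorithm of [1] takes $O\left(\frac{\log n}{\alpha\beta n}+\frac{\log n}{\alpha}\right)$ expected rounds in the synchronous setting.

The closest work is [3], which contains the only earlier proof of Theorem 2 that we know of. Besides the algorithm and the theorem, we owe three ideas to it. The first is that advice finishes the search once half of the honest players have halted. The second is to follow a good object through an attempt, using the fact that each threshold is at most half its expected number of votes. The third is to separate the iterations with mostly good candidates from the others, and to charge the latter to dishonest votes. Our main addition is Lemma 5 and its combination with a linear tail bound. The other devices we use, such as padding a random sample with dummy trials, are standard.

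No lemma of [3] is assumed here, and its extremal lemma [3, Lemma 9] is not needed in any form. (As printed, that lemma requires a restriction on its parameter $a$: it fails for $a=1/2$ and the sequence $4,2,1$. The truth of the theorem is not affected.)

Other papers study different forms of collaboration, such as choosing among resources whose quality changes over time [4] and learning entire preference vectors [5].

## 2 Model

There are $n$ players, of which a fixed set of $\alpha n$ are *honest*, and $m$ objects, of which $\beta m$ are *good*. The remaining objects are *bad*. The players know $0<\alpha<1$ and $0<\beta\le1$. Note that $n\ge2$ and $1-\alpha\ge1/n$.

### 2.1 System environment

Time is divided into rounds. In each round a player can read the billboard, probe at most one object at unit cost, and post a message. A probe tells the player whether the object is good; this is called *local testing*. Messages carry their true author and time, and cannot be removed.

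The *vote* of a player is the first object it reports as good, and its later reports are ignored. Hence an execution contains at most $n$ votes, of which at most $(1-\alpha)n$ are dishonest.

### 2.2 Player model

An honest player follows the algorithm until it probes a good object. It then votes for that object in the same round, and halts. The dishonest players are run by an *adaptive Byzantine* adversary, which may choose their actions as any function of the instance and of all coins flipped so far.

## 3 A Short Analysis of Algorithm DISTILL

Figure 1 restates the algorithm with the step numbers of [3]. Repetition counts are rounded up, and a player with nothing to probe idles for that round. All sets are computed from the billboard. The players therefore move in lockstep, and the schedule remains defined even after they halt.

```
PROBE&SEEKADVICE(A), two rounds:
      Draw:    probe a uniformly random member of A.
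      Advice:  choose one of the n players uniformly; probe its vote, if any.

ATTEMPT:
 1.1  Run PROBE&SEEKADVICE(all objects) ⌈k₁/(αβn)⌉ times.
 1.2  S ← the objects that have a vote.
 1.3  Run PROBE&SEEKADVICE(S) ⌈k₂/α⌉ times.
 1.4  C₀ ← the objects with at least k₂/4 votes cast during Step 1.3.
 2    For t = 0, 1, 2, ..., as long as c_t = |C_t| is positive:
 2.1      Run PROBE&SEEKADVICE(C_t) ⌈1/α⌉ times.           (iteration t)
 2.2      C_{t+1} ← the members of C_t with more than n/(4c_t) votes
                    cast during iteration t.

DISTILL:
      Repeat ATTEMPT. On probing a good object, vote for it and halt.
```

**Figure 1.** *Algorithm* DISTILL *of Awerbuch et al.* [3].

A *call* is one run of PROBE&SEEKADVICE, and an *attempt* is one run of ATTEMPT. The execution is *saturated* once at least $\alpha n/2$ honest players have halted. We use natural logarithms; the base affects only constant factors.

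**Notation 1** *Let $\Delta=\ln\left(\frac1{1-\alpha}+\ln n\right)$.*

Note that $0<\Delta\le\ln(2n)\le2\ln n$.

**Theorem 2** ([3]) *Fix constants $k_1,k_2\ge288$. In the model of Section 2, against every adaptive Byzantine adversary, each honest player running* DISTILL *halts after*
$$O\left(\frac1{\alpha\beta n}+\frac1\alpha\cdot\frac{\log n}{\Delta}\right)$$
*rounds in expectation.*

For $m=n$ we have $\beta n\ge1$, so the bound is $O\left(\frac1\alpha\cdot\frac{\log n}{\log\log n}\right)$. If in addition $1-\alpha\le n^{-\epsilon}$, then $\epsilon\le 1$ and $\Delta\ge\epsilon\ln n$, which gives the following.

**Corollary 3** ([3]) *If $m=n$ and $1-\alpha\le n^{-\epsilon}\le\frac12$, then the bound of Theorem 2 is $O(1/\epsilon)$.*

We derive the theorem first. The lemmas it relies on are proved afterwards.

**Proof of Theorem 2:** Fix an honest player $p$. Say that a call on a set $A$ is *easy* if, when it starts, either the execution is saturated, or $A$ is nonempty and at least half of its members are good. All other calls are *hard*.

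Suppose $p$ starts an easy call. In the first case its advice probe is good with probability at least $\alpha/2$, and in the second case its draw is good with probability at least $1/2$. So whatever the past, $p$ halts in this call with probability at least $\alpha/2$. Hence $p$ starts at most $2/\alpha$ easy calls in expectation.

By Lemma 4, an attempt never contains more than
$$L=\left\lceil\frac{k_1}{\alpha\beta n}\right\rceil+\left\lceil\frac{k_2}{\alpha}\right\rceil+\left\lceil\frac1\alpha\right\rceil\cdot\frac{24\ln n}{\Delta}$$
hard calls, and it contains none if it starts saturated. By Lemma 6, the probability that more than $j$ attempts start unsaturated is at most $2^{-j}$, so the expected number of such attempts is at most 2.

Thus $p$ starts at most $2/\alpha+2L$ calls in expectation, each lasting two rounds. Since $\frac{\ln n}{\Delta}\ge\frac12$, this is the claimed bound. □

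The next two lemmas only count votes, and they hold in every execution. The first says that a bad majority among the candidates cannot last long: either the set shrinks quickly, or the adversary runs out of votes.

**Lemma 4** *An attempt has at most $\frac{24\ln n}{\Delta}$ iterations in which more than half of the candidates are bad.*

**Proof:** Let $x=e^{\Delta/2}$, and consider the iterations $t\ge1$. Since $n\ge c_0\ge c_1\ge\cdots$, and $c_t\ge1$ in every iteration, at most $\frac{\ln n}{\ln x}=\frac{2\ln n}{\Delta}$ of them satisfy $c_t\le c_{t-1}/x$.

Suppose instead that $c_t>c_{t-1}/x$, and that more than half of $C_t$ is bad. By Step 2.2, the bad members of $C_t$ received more than
$$\frac{c_t}{2}\cdot\frac{n}{4c_{t-1}}>\frac{n}{8x}$$
votes during iteration $t-1$, all of them dishonest. The number of such $t$ is therefore at most
$$8(1-\alpha)x=\frac{8(1-\alpha)e^{\Delta}}{x}\le\frac{8(1+\ln n)}{\Delta},$$
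by the definition of $\Delta$ and the inequality $e^{\Delta/2}\ge\Delta$. Including iteration 0, the total is at most $(\Delta+10\ln n+8)/\Delta$. The lemma follows, as $\Delta\le2\ln n$ and $8\le12\ln n$. □

The second count is the key to the simplification.

**Lemma 5** *In every attempt, $\sum_t c_t\le16n/k_2$. In particular, every attempt ends.*

**Proof:** Each member of $C_0$ received at least $k_2/4$ votes in Step 1.3, so $c_0\le4n/k_2$. For $t\ge1$, each member of $C_t$ received more than $\frac{n}{4c_{t-1}}\ge\frac{n}{4c_0}\ge\frac{k_2}{16}$ votes in iteration $t-1$. So every pair $(t,i)$ with $i\in C_t$ accounts for at least $k_2/16$ votes. No vote is counted for two pairs, and there are at most $n$ votes. □

It remains to bound the probability that an attempt is wasted.

**Lemma 6** *If $k_1,k_2\ge288$, then given any history up to the start of an attempt, the attempt ends saturated with probability at least $1/2$.*

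**Proof:** A *stage* is Step 1.1, Step 1.3, or one iteration of Step 2. Condition on the history up to the start of a stage, which consists of $d$ calls on a set $A$. Let $G\subseteq A$ be a nonempty set of good objects, and put $\mu=\frac{\alpha nd}{2}\cdot\frac{|G|}{|A|}$. We claim that
$$\mathbf P\left[\text{the stage ends unsaturated and } G \text{ gets at most } \tfrac\mu2 \text{ votes in it}\right]\le\frac4\mu. \tag{1}$$

To see this, list the honest players' draws in the stage, ordered by round and then by player. If there are fewer than $N=\lceil\alpha nd/2\rceil$, pad the list with independent uniform samples from $A$. Whether the next entry is a real draw, and whose draw it is, is settled before its value is chosen. So each entry is uniform on $A$ given the earlier ones, and the number $X$ of the first $N$ entries that lie in $G$ is binomial. It satisfies $\mathbf E[X]\ge\mu$ and $\mathrm{Var}[X]\le\mathbf E[X]$, so Chebyshev's inequality gives
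$$\mathbf P[X\le\mu/2]\le\frac{\mathrm{Var}[X]}{(\mathbf E[X]/2)^2}\le\frac4\mu.$$
If the stage ends unsaturated, then more than $\alpha n/2$ honest players made all $d$ draws. In that case no padding was used, and $G$ received at least $X$ votes. This proves (1).

Now consider the sets of the attempt in order: all objects, then $S$, $C_0$, $C_1$, and so on. Say that a stage *fails* if it ends unsaturated, its set contains a good object, and the next set does not. The first set contains a good object and the last set is empty. Hence, if the attempt ends unsaturated, some stage fails.

To each stage whose set contains a good object, apply (1) as follows, noting that $|S|\le n$.

| Stage | $G$ | $\mu$ is at least | Failure probability is at most |
|---|---|---|---|
| Step 1.1 | all good objects | $k_1/2$ | $8/k_1$ |
| Step 1.3 | one good object of $S$ | $k_2/2$ | $8/k_2$ |
| Iteration $t$ | one good object of $C_t$ | $n/(2c_t)$ | $8c_t/n$ |

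The last column holds because more than $\mu/2$ votes for $G$ put a good object in the next set, by Steps 1.2, 1.4 and 2.2 respectively. Each bound is conditional on the history before its stage. Take expectations, with $c_t=0$ if iteration $t$ does not occur. By the union bound and Lemma 5, some stage fails with probability at most
$$\frac8{k_1}+\frac8{k_2}+\frac8n\,\mathbf E\Big[\sum_t c_t\Big]\le\frac8{k_1}+\frac{136}{k_2}\le\frac12. \qquad\square$$

### 3.1 Smaller constants

The theorem of [3] asserts only that suitable constants exist, but its proof mentions the range $k_1\ge1$, $k_2\ge192$. Our argument covers this range too. Lemmas 4 and 5 hold for all $k_2>0$. Step 1.1 needs just one good draw, so it fails with probability at most $\mathbf P[X=0]\le e^{-k_1/2}$. Given any outcome of that step, some later stage fails with probability at most $136/k_2$. An attempt therefore ends saturated with probability at least $(1-e^{-k_1/2})(1-136/k_2)>1/9$, and the proof of Theorem 2 goes through with $9L$ in place of $2L$.

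## 4 Conclusion and open problems

We have seen that the expected running time of DISTILL is governed by two budgets. The dishonest votes limit how long the candidates can remain mostly bad. The total number of votes limits the combined size of the candidate sets, and with it the risk of losing a good object.

We have treated only the main theorem of [3], and not the extensions given there to high-probability bounds, unknown $\alpha$, general costs, or search without local testing. We also leave untouched the question, raised in [3], of the gap between the upper and lower bounds. For instance, when $m=n$, $\alpha=1/2$ and a single object is good, can any algorithm achieve $o(\log n/\log\log n)$ expected rounds?
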